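# The Price of Verifiable Design Assumptions in Robust Sparse Regression: an Average Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the prediction risk in sparse regression depends on the fraction ε of adversarial outliers when both the estimator and the check of its assumptions must run in polynomial time. For every incoherent design with bounded entries and spectral norm of the smallest possible order, and for most supports of size $s$, we attain the rate
$$\frac sn+\varepsilon^{2-1/k}\Big(1\vee\frac{s^k}{n}\Big)^{1/(2k)}$$
up to logarithms, for any fixed integer $k\ge2$. No efficiently checkable assumption that admits Gaussian designs can improve on the best of these exponents, unless one can solve a testing problem that we prove to be hard for low-degree polynomials. Without the restriction on running time, the same assumptions yield the minimax rate $s/n+\varepsilon^2$.

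*Keywords:* robustness, incoherence, norms of random submatrices, sum of squares, computational lower bounds

## 1. Introduction

Consider the regression model
$$Y=X\beta_*+\sqrt n\,\theta_*+\xi,$$
where $X$ is a known $n\times p$ matrix, $p\ge n\ge3$, with columns of norm $\sqrt n$. The noise has independent coordinates satisfying $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$. Three features define the setting: (a) $\beta_*$ has at most $s$ nonzero entries; (b) $\theta_*$ has at most $o=\varepsilon n$ nonzero entries, chosen by an adversary who knows $X$, $\beta_*$ and $\xi$; (c) the design is fixed, and its columns may be correlated. The quality of an estimator is measured by $\mathcal R(\hat\beta)=\frac1n\|X(\hat\beta-\beta_*)\|^2$. The standard choice is the robust Lasso, which minimizes
$$\frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|^2+\lambda_s\|\beta\|_1+\lambda_o\|\theta\|_1.\tag{1}$$

For Gaussian designs, Dalalyan and Thompson [6] proved that (1) attains the minimax rate $\sigma^2(s/n+\varepsilon^2)$ of Gao [11], up to logarithms; see [18] for refinements. Their argument uses uniform conditions on $X$ of a kind believed to be hard to check [25, 5]. To avoid such conditions, Minsker and Shen [19] adopted the average case framework of Candès and Plan [4]. For incoherent designs they obtained a bound of order
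$$\sigma^2\log p\,\Big(\frac sn+\frac{\|X\|_{\max}(s+o)^2}{n^{3/2}}\wedge\varepsilon\Big).$$
This bound is linear in ε once $o\ge\sqrt n$. It also requires the outliers to have random locations and signs. In the noiseless model, Pope et al. [20] allow one of the two supports to be arbitrary, but their guarantee for $\ell_1$ minimization still needs random phases. These results lead to our **main goal:** *to find the best dependence on the number of adversarial outliers that can be guaranteed under verifiable assumptions on the design.*

The answer lies between the linear and the quadratic dependence, and it is governed by the sparsity. For example, when $s=n^{1/k}$ with $k\ge2$, the contamination term is $\varepsilon^{2-1/k}$. Coherence and two matrix norms suffice to guarantee this rate. Subject to the usual interpretation of low-degree lower bounds, no other efficient check does better. Thus one can have any two of a verifiable assumption, an efficient estimator and the minimax rate, but in general not all three. Exponents of a similar form occur for heavy-tailed data [1], where their cause is statistical. Here it is computational. Gaps of a different kind, for Gaussian designs with corrupted responses, are studied in [7].

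The closest technical antecedent is the work of Diakonikolas et al. [8], who certify sparse singular values of sub-Gaussian random matrices. Their bound corresponds to the case $k=2$ of our Lemma B.2. That lemma covers every $k$ and uses only the random choice of columns from a fixed matrix, as in Bourgain's $\Lambda(p)$ theorem [3]. Our iteration builds on residual thresholding [2] and approximate model projections [13]. The lower bound uses the moment matching method of [9], and one of its two constructions adapts the planted sparse vector problem [17, 5].

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. The $j$-th column of $X$ is $X_j$, and $X_T$ consists of the columns indexed by $T$. For a nonnegative vector $z$, set $D_z=\operatorname{diag}(z)$ and $\|x\|_z^2=\sum_jz_jx_j^2$. The indicator vector of $T$ is $1_T$. Throughout,
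$$A=X/\sqrt n,\qquad H=A^\top A-I,\qquad L=\log p.$$
Constants denoted by $C$ may change between occurrences.

## 2. Main results

Our bounds depend on the design through three easily computed numbers.

**Definition 2.1.** The **coherence**, **entry bound** and **effective sample size** of $X$ are
$$\mu=\max_{j\ne l}|H_{jl}|,\qquad K=\max_{i,j}|X_{ij}|,\qquad n_*=np/\|X\|^2.$$

One always has $K\ge1$ and $n_*\le n$. A Hadamard matrix has $K=1$ and $n_*=n$. A Gaussian matrix typically has $K\lesssim\sqrt L$ and $n_*\asymp n$.

**Assumption 2.1.** For a small absolute constant $c_0>0$, we have $\mu\le c_0/L^2$ and $1\le s\le c_0n_*/L^3$.

**Assumption 2.2.** The support of $\beta_*$ is contained in a uniformly random set $\mathcal S\subseteq[p]$ of size $s$.

The first assumption strengthens the coherence and sparsity conditions of [4, 19] by logarithmic factors. The second places no condition on signs or magnitudes. Some supports must be excluded: for the Walsh–Hadamard design, a signal with $n/o$ nonzero coefficients can be erased by $o$ outliers [10].

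### 2.1. The estimator

Outliers do harm when a combination of the selected columns concentrates on a few rows. To quantify this, let
$$\Omega=\Big\{(u,w)\in\mathbb R^n\times\{0,1\}^n:\ \|u\|=1,\ u=w\circ u,\ \sum_iw_i=2o\Big\},\qquad \Phi_\infty(z)=\max_\Omega\|A^\top u\|_z^2 .$$
We use a semidefinite relaxation of this quantity.

**Definition 2.2.** A **pseudo-expectation of order $\ell$** is a linear functional $\tilde{\mathbb E}$ on the functions on Ω given by polynomials of degree at most $2\ell$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F^2\ge0$ whenever $\deg F\le\ell$. Put
$$\Phi_\ell(z)=\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\|A^\top u\|_z^2.$$

Each $\Phi_\ell$ is convex, coordinatewise nondecreasing, and at least $\Phi_\infty$. Given $\ell\le\infty$ and $\phi>0$, set $\nu^2=2s/n_*+2\mu^2L$ and
$$\mathcal Z=\Big\{z\in[0,1]^p:\ \sum_jz_j\le s,\ \ \|AD_zA^\top\|\le2,\ \ \max_j\|H_j\|_z\le\nu,\ \ \Phi_\ell(z)\le\phi\Big\}.$$
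Start from $\hat\beta^0=0$ and $T_0=\emptyset$, and repeat the following steps.

1. Obtain $r$ from $Y/\sqrt n-A\hat\beta^t$ by setting its $o$ entries of largest magnitude to zero. Put $g=\hat\beta^t+A^\top r$.
2. Let $z'$ maximize $\|g\|_z^2$ over $\mathcal Z(T_t)=\{z\in\mathcal Z:\|D_z^{1/2}H_{T_t}\|^2\le1/800\}$.
3. Put $T_{t+1}=\{j:z'_j\ge1/2\}$ and $\hat\beta^{t+1}=g\circ1_{T_{t+1}}$.

Step 2 maximizes a linear function over a convex set. For fixed finite $\ell$ it takes polynomial time (Section E.1). The procedure uses $s$ and $o$, but not σ.

### 2.2. Risk bounds

For an integer $k\ge2$, define
$$\phi_k=\varepsilon^{1-1/k}\big(1\vee s^k/n_*\big)^{1/(2k)}.$$

**Theorem 2.1.** *For every $k\ge2$ there are constants $\ell(k)$ and $C_k$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon\ge n_*^{-1/2}$. Take $\ell=\ell(k)$ and $\phi=C_k(KL)^{C_k}\phi_k$, and suppose that $\phi\le1/40$. Then, with probability at least $1-C/p$ over $\mathcal S$ and $\xi$,*
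$$\|\hat\beta^t-\beta_*\|^2+\mathcal R(\hat\beta^t)\le C4^{-t}\|\beta_*\|^2+C\sigma^2L\Big(\frac sn+\varepsilon\phi\Big)\tag{2}$$
*simultaneously for all $t$, all $\beta_*$ supported in $\mathcal S$, and all $\theta_*$ with at most $o$ nonzero entries. The constant $C$ is absolute.*

Since $o$ is only an upper bound on the number of outliers, the condition $\varepsilon\ge n_*^{-1/2}$ can be met by increasing $o$. If computation is free, the same iteration does better.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. Take $\ell=\infty$ and $\phi=C_1(s/n_*+K^2L^3\varepsilon)$ for a suitable absolute constant $C_1$. If $\phi\le1/40$, then the conclusion of Theorem 2.1 holds.*

To compare the bounds, let $n_*\asymp n$ and ignore powers of $K$ and $L$. Theorem 2.2 gives the minimax rate $s/n+\varepsilon^2$. Theorem 2.1 gives $s/n+\varepsilon^{2-1/k}$ for $s\le n^{1/k}$, and $s/n+\varepsilon^{3/2}s^{1/2}n^{-1/4}$ for $\sqrt n\le s\ll\sqrt n/\varepsilon$. At $s=\sqrt n$, the efficient estimator keeps the outlier-free rate with up to $n^{2/3}$ adversarial outliers. The bound of [19] keeps it with up to $n^{1/2}$ random ones.

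No tuning of the Lasso achieves these guarantees.

**Proposition 2.3.** *Let $X$ be the $n\times n$ Walsh–Hadamard matrix, let $\xi=0$, and let $o\le n$ be a power of two with $\varepsilon>6/\sqrt s$. There is an $o$-sparse $\theta_*$ such that, for every $\beta_*\in\{0,\pm1\}^n$ with $s$ nonzero entries and all $\lambda_s,\lambda_o>0$, every minimizer of (1) has $\mathcal R(\hat\beta)>s/4$.*

### 2.3. Optimality among all verifiable assumptions

Fix $a\in(0,1)$ and $b\in(0,1/2]$. Let $n\to\infty$ with
$$p=n^2,\qquad s=\lceil n^a\rceil,\qquad o=\lceil n^{1-b}\rceil,\qquad \xi\sim N(0,I_n).$$
As in [4, 19], a coefficient vector is *generic* if its support is uniform among sets of a given size and its signs are independent and uniform.

**Definition 2.3.** A **verifiable guarantee with rate $\psi_n$** consists of an estimator and a verifier, which accepts or rejects a design, such that:

- the standard Gaussian matrix, with columns rescaled to norm $\sqrt n$, is accepted with probability tending to one;
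- $\mathcal R(\hat\beta)\le\psi_n$ with probability tending to one, uniformly over accepted designs, generic $\beta_*$ of sparsity at most $s$ independent of $\xi$, and adversaries with $o$ outliers.

The guarantee is **efficient** if the verifier and the estimator both run in polynomial time.

Define
$$\varrho=\max_{k\ge2}\Big\{\Big(2-\frac1k\Big)b-\frac12\Big(a-\frac1k\Big)_+\Big\}.$$
The maximum is attained, because the expression is nonincreasing for $k\ge1/a$.

Consider the verifier that checks Assumption 2.1, $K\le2\sqrt L$ and $n_*\ge n/2$. Standard Gaussian tail bounds show that it meets the first requirement. If $b>a-1/2$, then $\varrho>b$, and Theorem 2.1 gives an efficient guarantee with rate
$$(\log n)^C\big(n^{a-1}+n^{-\varrho}\big).\tag{3}$$
The first term is necessary even when the support is known and there are no outliers. To address the second, we introduce a testing problem.

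**Definition 2.4.** Let $\mathcal L$ be a law on $\mathbb R^2$ and let $d=\lfloor\sqrt s\rfloor$. In the **hidden direction problem** one observes $n$ pairs $(Z^i,r_i)\in\mathbb R^s\times\mathbb R$.

- Under $\mathbb Q$, all coordinates are independent standard Gaussians.
- Under $\mathbb P$, a set $T\subseteq[s]$ of size $d$ is drawn uniformly, and $v=1_T/\sqrt d$. Given $v$, the pairs are independent, $(\langle Z^i,v\rangle,r_i)\sim\mathcal L$, and the projection of $Z^i$ onto $v^\perp$ is an independent standard Gaussian vector in $v^\perp$.

**Theorem 2.4.** *Fix $\eta_0,B>0$. Put $\psi_n=n^{-\varrho-\eta_0}$ if $b>a-1/2$, and $\psi_n=n^B$ if $b<a-1/2$. There are laws $\mathcal L_n$ and a constant $c>0$ such that:*

*(i) every efficient verifiable guarantee with rate $\psi_n$ yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ whose error probabilities tend to zero;*

*(ii) uniformly over nonconstant polynomials $F$ of degree at most $n^c$,*
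$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\big/\sqrt{\operatorname{Var}_{\mathbb Q}F}\longrightarrow0.$$

Property (ii) is the standard low-degree evidence that no efficient test exists [16]. If this evidence is correct for these problems, the exponent in (3) is optimal throughout $b>a-1/2$. In the region $b<a-1/2$, no polynomial risk bound can then be guaranteed efficiently, although Theorem 2.2 still gives the minimax rate there.

**Remark 2.5.** The theorems above are unconditional, but the passage from (ii) to hardness for all efficient algorithms is conjectural. The upper bounds are useful when $K$ is bounded or polylogarithmic, and the semidefinite programs are large. A practical estimator attaining (3) remains to be found.

# Supplementary Material

## A. Poissonization and concentration

Under **Poisson sampling**, the indicators $\delta_j=1\{j\in\mathcal S\}$ are independent with mean $q=s/p$. Note that $q\|A\|^2=s/n_*$. The following standard comparison is the one-block version of Lemma A.2 in [19].

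**Lemma A.1.** *If an event is increasing in $\mathcal S$, its probability under Assumption 2.2 is at most twice its probability under Poisson sampling.*

*Proof.* The conditional probability of the event given $|\mathcal S|=r$ is nondecreasing in $r$. Moreover, $\Pr(|\mathcal S|\ge s)\ge1/2$, since an integer mean of a binomial law is also its median [15]. □

We use the matrix Chernoff and Bernstein inequalities [24, Chapters 5 and 6] in the following forms. Let $B_j$ be independent $N\times N$ matrices with $\|B_j\|\le b_0$, and let $x>0$. If the $B_j$ are positive semidefinite, then
$$\Pr\Big(\Big\|\sum B_j\Big\|>2\Big\|\sum\mathbb EB_j\Big\|+b_0x\Big)\le Ne^{-x}.\tag{4}$$
If they are centered and $V=\|\sum\mathbb EB_jB_j^\top\|\vee\|\sum\mathbb EB_j^\top B_j\|$, then
$$\Pr\Big(\Big\|\sum B_j\Big\|>\sqrt{2Vx}+b_0x\Big)\le2Ne^{-x}.\tag{5}$$

## B. Norms of random submatrices

Both lemmas in this section refer to Poisson sampling. The first belongs to the family of selection theorems in [23, 22]. We prove it by an encoding argument modeled on the covering bounds of Zhang [26].

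**Lemma B.1.** *Let $B$ have $p$ columns and at most $p$ rows. Let $\mathcal W$ be a set of nonnegative vectors such that $\|D_z^{1/2}B\|\le M$ and $\max_j\|B_j\|_z\le\kappa$ for all $z\in\mathcal W$. With probability at least $1-1/p$,*
$$\sup_{z\in\mathcal W}\|D_z^{1/2}B_{\mathcal S}\|^2\le C(qM^2+\kappa^2L^3).$$

*Proof.* Let $\mathcal F=\{B^\top D_z^{1/2}x:z\in\mathcal W,\ \|x\|\le1\}$. This set is symmetric, and its elements satisfy $\|f\|\le M$ and $\|f\|_\infty\le\kappa$. It suffices to bound $\sum_{j\in\mathcal S}(f_j)_+^2$ uniformly on $\mathcal F$.

*A rule for choosing signs.* Adjoin a row $B_{0j}=1$. For indices $j_1,\dots,j_r$, $r\le p$, with signs $e_1,\dots,e_r$, put
$$m_i=\sum_le_lB_{ij_l},\qquad V_i=\sum_lB_{ij_l}^2.$$
Let $\Lambda_i=\{\pm(L/(lB_{ij}^2))^{1/2}:j,l\in[p],\ B_{ij}\ne0\}$. Choose each new sign, by a fixed rule, so that
$$\sum_i\sum_{\lambda\in\Lambda_i}\exp(\lambda m_i-\lambda^2V_i/2)$$
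does not increase. This is possible because $\cosh x\le e^{x^2/2}$. The initial value is at most $p^5$.

If $V_i>0$, comparison with its largest summand shows that some $\lambda\in\Lambda_i$ satisfies $\lambda m_i\ge0$ and $L/2\le\lambda^2V_i\le L$. Hence $|\lambda m_i|\le5.5L$, and so $m_i^2\le61LV_i$ for every $i$.

*Encoding level sets.* Fix $0<t\le\kappa$ and $f\in\mathcal F$. Scan $j=1,\dots,p$, keeping a list that is initially empty. Let $e$ be the sign the rule would give to $j$ if it were appended, and append $j$ exactly when $e(f_j-3t/4)>t/4$. Put $j$ into a set $J$ if either $e=1$ and $j$ was appended, or $e=-1$ and it was not. The final list determines $J$, and
$$\{j:f_j>t\}\subseteq J\subseteq\{j:f_j\ge t/2\}.$$
If the list has length $r$ and $z$ is the weight defining $f$, then
$$rt/4\le\Big(\sum_{i\ge1}z_im_i^2\Big)^{1/2}+t|m_0|\le2\kappa\sqrt{61Lr}.$$
Thus $r\le CL\kappa^2/t^2$, and at most $\exp(CL^2\kappa^2/t^2)$ sets $J$ can occur.

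*Summation.* Let $t$ range over $2^{-l}\kappa$, $1\le l\le\lceil\log_2p\rceil$. By (4) with $N=1$ and a union bound, with probability at least $1-1/p$ all the corresponding sets satisfy $|\mathcal S\cap J|\le2q|J|+CL^2\kappa^2/t^2$. On this event,
$$\sum_{j\in\mathcal S}(f_j)_+^2\le\kappa^2+4\sum_tt^2\Big(2q\,\#\{j:f_j\ge t/2\}+\frac{CL^2\kappa^2}{t^2}\Big)\le C(qM^2+\kappa^2L^3).\qquad\square$$

The second lemma determines the exponent in Theorem 2.1. It is proved in Section D.

**Lemma B.2.** *Let $k\ge2$, $1\le s\le n_*$ and $n_*^{-1/2}\le\varepsilon\le1/2$. For suitable $\ell(k)$ and $C_k$, with probability at least $1-2/p$,*
$$\Phi_{\ell(k)}(1_{\mathcal S})\le C_k(KL)^{C_k}\phi_k .$$

## C. Essential technical lemmas

**Lemma C.1.** *Let $\gamma=1/40$. Suppose that $\phi\le\gamma$, $1_{\mathcal S}\in\mathcal Z$, and $\|D_z^{1/2}H_{\mathcal S}\|\le\gamma$ for all $z\in\mathcal Z$. Put*
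$$E=\sqrt{s/n}\,\|A^\top\xi\|_\infty+2\sqrt{2\varepsilon\phi}\,\|\xi\|_\infty .$$
*Then, for every $\beta_*$ supported in $\mathcal S$ and every $o$-sparse $\theta_*$,*
$$\|\hat\beta^t-\beta_*\|\le2^{-t}\|\beta_*\|+8E,\qquad\mathcal R(\hat\beta^t)\le6\|\hat\beta^t-\beta_*\|^2.$$

*Proof.* Write $T=T_t$ and $\delta=\beta_*-\hat\beta^t$. Let $\|x\|_{(2o)}$ be the norm of the $2o$ entries of $x$ of largest magnitude.

By construction, $1_T\le2z^0$ for some $z^0\in\mathcal Z$. Since $\delta$ is supported in $\mathcal S\cup T$ and $1_{\mathcal S\cup T}\le1_{\mathcal S}+2z^0$,
$$\|A\delta\|^2\le6\|\delta\|^2,\qquad\|A\delta\|_{(2o)}^2\le3\phi\|\delta\|^2.\tag{6}$$
The first inequality is the second claim. The symmetry of $H$ also gives
$$\|D_{1_{\mathcal S}}H_T\|^2=\|D_{1_T}H_{\mathcal S}\|^2\le2\gamma^2=1/800,$$
so $1_{\mathcal S}\in\mathcal Z(T)$.

Let $x=A\delta+\xi/\sqrt n$, so that the residual in Step 1 is $x+\theta_*$. Let $O$ be a set of size $o$ containing the support of $\theta_*$, and let $\hat O$ be the set of entries put to zero. Then
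$$e:=r-x=r\circ1_{O\setminus\hat O}-x\circ1_{O\cup\hat O}.$$
The sets $O\setminus\hat O$ and $\hat O\setminus O$ have equal size, so the choice of $\hat O$ gives $\|r_{O\setminus\hat O}\|\le\|x_{\hat O\setminus O}\|$. Hence $e$ is $2o$-sparse and $\|e\|\le2\|x\|_{(2o)}$.

Now put $h=g-\beta_*=H\delta+A^\top\xi/\sqrt n+A^\top e$. For every $z\in\mathcal Z(T)$,
$$\|H\delta\|_z\le\sqrt2\gamma\|\delta_T\|+\gamma\|\delta_{\mathcal S\setminus T}\|\le\sqrt3\gamma\|\delta\|,\qquad\|A^\top e\|_z\le\sqrt\phi\,\|e\|.$$
Together with (6) and $\sum_jz_j\le s$, this yields
$$\|h\|_z\le R:=\sqrt3(\gamma+2\phi)\|\delta\|+E.$$

Comparing the maximizer $z'$ with the feasible point $1_{\mathcal S}$, we get
$$\sum_{j\in\mathcal S}(1-z_j')g_j^2\le\sum_{j\notin\mathcal S}z_j'g_j^2=\sum_{j\notin\mathcal S}z_j'h_j^2\le R^2 .$$
With $T'=T_{t+1}$, it follows that $\|g_{\mathcal S\setminus T'}\|^2\le2R^2$. Also, $\|h_{\mathcal S\cup T'}\|^2\le\|h\|_{1_{\mathcal S}}^2+2\|h\|_{z'}^2\le3R^2$. Since $\hat\beta^{t+1}-\beta_*=h\circ1_{\mathcal S\cup T'}-g\circ1_{\mathcal S\setminus T'}$,
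$$\|\hat\beta^{t+1}-\beta_*\|\le(\sqrt2+\sqrt3)R\le\tfrac12\|\delta\|+4E.$$
Iterating proves the first claim. □

The next two lemmas use the setting of Section 2.3, with $(\zeta,r)\sim\mathcal L$. Let $h_t$ denote the orthonormal Hermite polynomials, and put
$$c_t^2=\sum_{l\ge0}\big(\mathbb E[h_t(\zeta)h_l(r)]\big)^2.$$

**Lemma C.2.** *Suppose that $r\sim N(0,1)$ and that, for some fixed $\eta>0$,*
$$nc_t^2\le\big(Cn^{(a-\eta)/2}\big)^t\quad\text{for all }t\ge1.\tag{7}$$
*Then Theorem 2.4(ii) holds with $c=\eta/4$.*

*Proof.* For a multi-index $\alpha$ with $|\alpha|=t$, the Hermite generating function gives
$$\mathbb E_{\mathbb P}[h_\alpha(Z^i)h_l(r_i)\mid v]=\sqrt{t!/\alpha!}\;v^\alpha\,\mathbb E[h_t(\zeta)h_l(r)].$$
By Cauchy–Schwarz, the square of the ratio in (ii) is at most the sum of the squared $\mathbb P$-expectations of the nonconstant Hermite basis elements of degree at most $n^c$. Introduce an independent copy $v'=1_{T'}/\sqrt d$ of $v$ and apply the multinomial theorem. Since $c_0=1$, that sum is at most
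$$\sum_{1\le t\le n^c}\mathbb E\langle v,v'\rangle^t\sum_{t_1+\dots+t_n=t}\ \prod_ic_{t_i}^2 .$$

There are at most $2^t$ compositions of $t$ into positive parts, and at most $n$ positions for each part. By (7), the inner sum is therefore at most $(2Cn^{(a-\eta)/2})^t$.

The $l$-th factorial moment of $|T\cap T'|$ is at most $(d^2/s)^l\le1$. Its $t$-th moment is thus at most the number of partitions of $[t]$, which gives $\mathbb E\langle v,v'\rangle^t\le(t/d)^t$. The total is at most $\sum_{t\ge1}(Cn^{-\eta/4})^t$, which tends to zero. □

**Lemma C.3.** *Suppose that $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4/n\to0$. Let $G\sim N(0,1)$ be independent of $\zeta$, and suppose that, for some $\Delta>0$,*
$$d_{\rm TV}\big((\zeta,r),(\zeta,G-\Delta\zeta)\big)\le Cn^{-b}/\log n.\tag{8}$$
*Then Theorem 2.4(i) holds whenever $\psi_n\le\Delta^2/16$.*

*Proof.* Let $Z$ be the matrix with rows $Z^i$. Multiply its columns by independent random signs and place them at uniformly random distinct positions among $p$ columns. Fill the other positions with independent standard Gaussian columns. Call the result $\tilde X$, and rescale its columns to obtain $X$. Put
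$$m=\frac{\Delta}{\sqrt d}\,Z1_{[s]},\qquad Y=m+(r_1,\dots,r_n)^\top.$$
The test declares $\mathbb Q$ exactly when the verifier accepts $X$ and $\|X\hat\beta-m\|^2/n\le\Delta^2/16$.

Under $\mathbb Q$, the matrix $\tilde X$ is Gaussian and independent of the positions and signs. Hence $m=X\beta_*$ for a generic $s$-sparse $\beta_*$, and there are no outliers. The test declares $\mathbb Q$ with probability tending to one.

Under $\mathbb P$, put $\zeta_i=\langle Z^i,v\rangle$. The two laws in (8) have the same first marginal. Coupling them conditionally on $\zeta_i$, we may write
$$r_i=\xi_i-\Delta\zeta_i+\sqrt n\,\theta_{*,i}.$$
Here $\xi$ is standard Gaussian and independent of $(Z,T)$ and of the randomization, and $\Pr(\theta_{*,i}\ne0)\le Cn^{-b}/\log n$. By Markov's inequality, $\theta_*$ is $o$-sparse with probability tending to one. Thus $Y=X\beta_*+\sqrt n\theta_*+\xi$, where
$$X\beta_*=m-\Delta Zv=\frac\Delta{\sqrt d}\,Z1_{[s]\setminus T}.$$

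The columns of $Z$ outside $T$ are independent Gaussians. Consequently, given $\tilde X$ and the positions and signs assigned to $T$, the support of $\beta_*$ is uniform among the $(s-d)$-subsets of the remaining positions, and its signs are uniform. This law is within total variation $sd/p\to0$ of the generic one.

With probability tending to one, therefore, either $X$ is rejected or $\mathcal R(\hat\beta)\le\Delta^2/16$. Also, $\|Zv\|^2/n\to1$ in probability by Chebyshev's inequality. In the second case the triangle inequality then gives $\|X\hat\beta-m\|/\sqrt n>\Delta/4$. In both cases the test declares $\mathbb P$. □

## D. Proof of Lemma B.2

Constants in this section depend only on $k$. Put $N=\varepsilon\sqrt{n_*}\ge1$. If $s^{k-1}>n_*$, then $k\ge3$ and
$$\phi_{k-1}=\varepsilon\sqrt s\,N^{-1/(k-1)}\le\varepsilon\sqrt s\,N^{-1/k}=\phi_k.$$
Taking $\ell(k)$ and $C_k$ nondecreasing, we may therefore assume that $s^{k-1}\le n_*$. Write $k+\iota=2h$ with $\iota\in\{0,1\}$.

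**Step 1: two matrix bounds.** For a nonnegative random variable $W$, write $W=\tilde O(V)$ if $\|W\|_{L^r}\le C(Kr)^CV$ for all $r\ge L$. Such bounds can be added, multiplied and averaged, by the inequalities of Minkowski and Cauchy–Schwarz. They imply $W\le C(KL)^CV$ with probability at least $1-1/p$. By (4), $|\mathcal S|=\tilde O(s)$.

Fix a partition $I=(I_1,\dots,I_k)$ of $[p]$. Put $\mathcal S_l=\mathcal S\cap I_l$ and $G_j=\operatorname{diag}(X_j)$. Let $U_l$ have the columns $n^{-1/2}X_{j_1}\circ\dots\circ X_{j_l}$, indexed by $\mathcal S_1\times\dots\times\mathcal S_l$, and let $R_l=U_lU_l^\top$. Then
$$R_0=\tfrac1n1_{[n]}1_{[n]}^\top,\qquad R_l=\sum_{j\in I_l}\delta_jG_jR_{l-1}G_j .$$
Schur's inequality states that $\|P\circ R\|\le\|P\|\max_iR_{ii}$ for positive semidefinite $P,R$. It gives
$$q\Big\|\sum_{j\le p}G_jR_{l-1}G_j\Big\|=q\|(XX^\top)\circ R_{l-1}\|\le\frac s{n_*}(K^2|\mathcal S|)^{l-1}=\tilde O\Big(\frac{s^l}{n_*}\Big).\tag{9}$$
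Apply (4) conditionally on $\mathcal S_1,\dots,\mathcal S_{l-1}$ and integrate the tail. Induction yields $\|R_l\|=\tilde O(1+s^l/n_*)$. In particular, $R:=R_{k-1}$ satisfies $\|R\|=\tilde O(1)$.

Set $M_j=U_{k-1}^\top G_j$ and $B_j=M_j\otimes M_j^\top$, and define
$$\Theta_I=\Big\|\sum_{j\in I_k}(\delta_j-q)B_j\Big\|,\qquad\Gamma_I=\frac s{n_*}\|R\|\,(K^2|\mathcal S|)^\iota .$$
Kronecker products of this kind are familiar from tensor PCA [14]. Transposing the second factor makes both variance terms small:
$$B_jB_j^\top\preceq K^2\|R\|\,(\mathrm{Id}\otimes G_jRG_j),\qquad B_j^\top B_j\preceq K^2\|R\|\,(G_jRG_j\otimes\mathrm{Id}).$$
Moreover, $\|B_j\|\le K^2\|R\|$, and the dimension is at most $p^k$. Applying (5) conditionally and using (9), we obtain $\Theta_I=\tilde O(1+\sqrt{s^k/n_*})$.

Let $\mathbb E_I$ denote the average over partitions in which each index chooses its class independently and uniformly. Then
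$$\Theta:=\mathbb E_I\Theta_I=\tilde O\big(1+\sqrt{s^k/n_*}\big),\qquad\Gamma:=\mathbb E_I\Gamma_I=\tilde O(s^{1+\iota}/n_*).\tag{10}$$

**Step 2: polynomial inequalities.** From now on $\mathcal S$ is fixed. For polynomials, $F\preceq F'$ means that $F'-F$ agrees on Ω with a sum of squares of degree bounded in terms of $k$. We take $\ell(k)$ larger than every degree that occurs below.

This relation is preserved under multiplication by sums of squares. The inequalities $\langle x,y\rangle^2\le\|x\|^2\|y\|^2$ and $x^\top My\le\frac12\|M\|(\|x\|^2+\|y\|^2)$ both hold in this sense. Furthermore, if $F,F'\succeq0$, $0\le r<h$ and $\tau>0$, then
$$F^r(F')^{h-r}\preceq\tau F^h+C_\tau(F')^h.\tag{11}$$
Indeed, a polynomial that is nonnegative on $[0,\infty)$ can be written as $\sigma_0(t)+t\sigma_1(t)$, with $\sigma_0,\sigma_1$ sums of squares and no increase in degree. Apply this to $\tau t^h+C_\tau-t^r$ and homogenize.

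Put $\bar\varepsilon=2\varepsilon$ and define the polynomials
$$v=A_{\mathcal S}^\top u,\qquad f=\|v\|^2,\qquad x=X_{\mathcal S}v,\qquad g_r=\frac1n\sum_iw_ix_i^{2r},\qquad g=g_1.$$
We must bound $\tilde{\mathbb E}f$. Since $\langle u,x\rangle=\sqrt n\,f$,
$$g-f^2=\|w\circ x/\sqrt n-fu\|^2\succeq0.\tag{12}$$
Also,
$$\bar\varepsilon g_{r+1}-gg_r=\frac1{2n^2}\sum_{i,i'}w_iw_{i'}(x_i^2-x_{i'}^2)(x_i^{2r}-x_{i'}^{2r})\succeq0.$$
By induction,
$$g^h\preceq\bar\varepsilon^{h-1}g_h.\tag{13}$$

**Step 3: decoupling.** Let $x^{(l)}=X_{\mathcal S_l}v_{\mathcal S_l}$. We claim that
$$x_i^{2h}\preceq2k^kx_i^\iota\,\mathbb E_I\big[x_i^{(1)}\cdots x_i^{(k)}\big]+C(K^2f)^h.\tag{14}$$
Fix $i$, and put $y_j=X_{ij}v_j$ and $P_m=\sum_jy_j^m$, so that $P_1=x_i$. The quantity $k^k\mathbb E_I\prod_lx_i^{(l)}$ is the sum of $y_{j_1}\cdots y_{j_k}$ over distinct indices. By Newton's identities, its product with $x_i^\iota$ equals $x_i^{2h}$ plus a linear combination of terms
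$$x_i^rP_{m_1}\cdots P_{m_l},\qquad l\ge1,\quad m_1,\dots,m_l\ge2,\quad r+m_1+\dots+m_l=2h,$$
with coefficients depending only on $k$.

Write each $P_m$ as the inner product of $(y_j^{\lceil m/2\rceil})_j$ and $(y_j^{\lfloor m/2\rfloor})_j$, and each factor $x_i$ as $x_i\cdot1$. The number of factors of odd degree is even. Place the larger half on the left for half of these factors, and on the right for the rest. Taking tensor products expresses the term as an inner product of two vectors, each of degree $h$.

We have $\sum_jy_j^{2e}\preceq(K^2f)^e$ for every $e\ge1$. Since $l\ge1$, the squared norm of each of the two vectors is $\preceq x_i^{2r'}(K^2f)^{h-r'}$ for some $r'<h$. By (11), the whole linear combination is $\succeq-\frac12x_i^{2h}-C(K^2f)^h$. This proves (14).

Define
$$\omega_i=w_ix_i^\iota,\qquad\Pi=x^{(1)}\circ\dots\circ x^{(k-1)},\qquad t_j=\tfrac1n\langle\omega\circ\Pi,X_j\rangle\quad(j\in[p]).$$
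Multiply (14) by $w_i$, average over $i$, and use (13). This gives
$$g^h\preceq C\bar\varepsilon^{h-1}\,\mathbb E_I\langle v_{\mathcal S_k},t_{\mathcal S_k}\rangle+C(K^2\bar\varepsilon f)^h.\tag{15}$$

To bound $t_{\mathcal S_k}$, let $V=v_{\mathcal S_1}\otimes\dots\otimes v_{\mathcal S_{k-1}}$. Then $\|V\|^2\preceq f^{k-1}$ and $\Pi=\sqrt n\,U_{k-1}V$, so
$$t_j^2=\tfrac1n(V\otimes\omega)^\top B_j(\omega\otimes V).$$
It follows that
$$\sum_{j\in I_k}(\delta_j-q)t_j^2\preceq\Theta_If^{k-1}\|\omega\|^2/n.$$
For the remaining part, use $\omega_i^2\preceq(K^2|\mathcal S|f)^\iota$ and $\|\Pi\|^2\preceq n\|R\|f^{k-1}$ to get
$$q\sum_{j\in I_k}t_j^2\preceq q\|X\|^2n^{-2}\|\omega\circ\Pi\|^2\preceq\Gamma_If^{2h-1}.$$
Finally, $\|\omega\|^2/n=\bar\varepsilon^{1-\iota}g^\iota$. Hence
$$\|t_{\mathcal S_k}\|^2\preceq\Gamma_If^{2h-1}+\Theta_I\bar\varepsilon^{1-\iota}g^\iota f^{2h-1-\iota}.\tag{16}$$

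**Step 4: conclusion.** Fix a pseudo-expectation with $\tilde{\mathbb E}f>0$. Put $m_r=\tilde{\mathbb E}[g^rf^{2h-1-r}]$ for $0\le r\le h$. Since $f,g\succeq0$, Cauchy–Schwarz for $\tilde{\mathbb E}$ shows that the sequences $(m_r)$ and $(\tilde{\mathbb E}f^r)_{r\le2h}$ are log-convex. In particular, $m_0>0$.

Define λ by $m_1=\bar\varepsilon\lambda m_0$. By (12) and log-convexity,
$$\tilde{\mathbb E}f\le\frac{\tilde{\mathbb E}f^{2h}}{\tilde{\mathbb E}f^{2h-1}}\le\bar\varepsilon\lambda,\qquad(\bar\varepsilon\lambda)^h\le\frac{m_h}{m_0}.$$
Cauchy–Schwarz and (16) give
$$\tilde{\mathbb E}\langle f^{h-1}v_{\mathcal S_k},t_{\mathcal S_k}\rangle\le m_0(\Gamma_I+\Theta_I\bar\varepsilon\lambda^\iota)^{1/2}.$$
Multiply (15) by $f^{h-1}$, apply $\tilde{\mathbb E}$, and use Jensen's inequality for $\mathbb E_I$. We obtain
$$\lambda^h\le C\bar\varepsilon^{-1}(\Gamma+\Theta\bar\varepsilon\lambda^\iota)^{1/2}+CK^{2h}.$$
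Since $2h-\iota=k$, this implies
$$\Phi_{\ell(k)}(1_{\mathcal S})\le C\varepsilon\Big[K^2+(\Gamma/\varepsilon^2)^{1/(2h)}+(\Theta/\varepsilon)^{1/k}\Big].$$

Now apply (10). With probability at least $1-2/p$, and up to a factor $C(KL)^C$, the first and third terms in brackets are at most $\phi_k/\varepsilon$. The second is at most
$$(s^{1+\iota}/N^2)^{1/(2h)}\le\sqrt s\,N^{-1/k}\le\phi_k/\varepsilon,$$
because $1+\iota\le h\le k$ and $N\ge1$. □

## E. Proofs

### E.1. Proof of Theorems 2.1 and 2.2

In both theorems, $\phi\le1/40$ forces $2o\le n$. We first work under Poisson sampling. Let
$$\mathcal W=\{z\in[0,1]^p:\|AD_zA^\top\|\le4L,\ \max_j\|H_j\|_z\le\nu\}\supseteq\mathcal Z.$$
Apply (4) with $x=2L$ to $\sum_j\delta_jA_jA_j^\top$ and to each sum $\sum_j\delta_jH_{jl}^2$. The latter has mean at most $q\|A\|^2=s/n_*$. Thus $1_{\mathcal S}\in\mathcal W$ with probability at least $1-2/p$.

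For $z\in\mathcal W$ we have $\|D_z^{1/2}H\|\le2\sqrt L\|A\|+1\le3\sqrt L\|A\|$. Lemma B.1 therefore gives, with probability at least $1-1/p$,
$$\sup_{z\in\mathcal W}\|D_z^{1/2}H_{\mathcal S}\|^2\le C(L^3s/n_*+\mu^2L^4)\le1/1600,\tag{17}$$
provided $c_0$ is small enough.

Next, $\Phi_\ell(1_{\mathcal S})\le\phi$ with probability at least $1-2/p$. For Theorem 2.1 this is Lemma B.2. For Theorem 2.2 it follows from Lemma B.1 applied to $B=A$, with the indicators of sets of $2o$ rows as weights and $\kappa^2=2K^2\varepsilon$.

The failure of each of these properties is an increasing event. By Lemma A.1, they all hold under Assumption 2.2 with probability at least $1-10/p$. Taking $z=1_{\mathcal S}$ in (17) gives $\|A_{\mathcal S}\|^2\le2$, and hence $1_{\mathcal S}\in\mathcal Z$. The hypotheses of Lemma C.1 are now verified.

With probability at least $1-4/p$, both $\|A^\top\xi\|_\infty$ and $\|\xi\|_\infty$ are at most $2\sigma\sqrt L$. Then $E^2\le C\sigma^2L(s/n+\varepsilon\phi)$, and (2) follows. □

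*Running time.* For fixed $\ell$, the pseudo-expectations form a bounded spectrahedron of polynomial size. Choosing $w$ uniformly, and then $u$ uniformly on the corresponding sphere, gives a measure of full support on Ω with explicit rational moments. The kernels of its moment matrices identify the polynomials that vanish on Ω, and the measure itself is a strictly feasible point (compare [21]).

Hence $\Phi_\ell$ and its subgradients can be computed efficiently to any accuracy. The set $\mathcal Z(T)$ is closed under decreasing coordinates and contains a cube of inverse polynomial side. The ellipsoid method [12] finds a feasible point whose value is within $\tau\|g\|^2$ of the optimum, in time polynomial in the input size and $\log(1/\tau)$. This adds at most $\sqrt{2\tau}\|g\|$ to the one-step bound in Lemma C.1.

Finally, on the event above, the restriction of $A\beta_*$ to the uncorrupted rows has norm at least $\|\beta_*\|/2$. So $\|\beta_*\|\le2(\|Y\|+\|\xi\|)/\sqrt n$, and the number of iterations needed is logarithmic in $\|Y\|$ and the inverse target accuracy.

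### E.2. Proof of Theorem 2.4

We construct laws satisfying Lemmas C.2 and C.3. In this subsection $\epsilon=n^{-b}$, $n$ is large, and constants may depend on the fixed exponents.

**The case $b>a-1/2$.** The exponent
$$2b-\varrho=\min_{k\ge2}\{b/k+\tfrac12(a-1/k)_+\}$$
is positive. It is at most $b$, by taking $k=2$, and at most $a/2$, by letting $k\to\infty$. Fix $0<\eta<\eta_0\wedge(2b-\varrho)$, and set
$$R^2=n^{2b-\varrho-\eta},\qquad\Delta=\epsilon R/\log^2n,\qquad l_0=\lfloor1/(a-\eta)\rfloor\ge1.$$
Then $R\ge1$ and $\psi_n\le\Delta^2/16$. For every integer $l\ge1$ we have $\epsilon R^{2l}\le n^{-\eta l}(1\vee n^{(al-1)/2})$. Consequently,
$$\epsilon R^{2l}\le n^{-\eta/2}\quad(1\le l\le l_0),\qquad1\vee\epsilon R^{2l}\le n^{((a-\eta)l-1)/2}\quad(l>l_0).\tag{18}$$

We use the following fact twice. Given numbers $y_0,\dots,y_M$, there is a unique polynomial $P$ of degree at most $M$ with $\int_{-1}^1x^tP(x)\,dx=y_t$ for $0\le t\le M$. It satisfies $\sup_{[-1,1]}|P|\le C_M\max_t|y_t|$.

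*The law of ζ.* Let $\varphi$ be the standard normal density, and define
$$\pi(x)=\varphi(x)+\frac{\epsilon}{2R}1_{\{|x|\le R\}}-P(x)1_{\{|x|\le1\}}.$$
Here $P$ is chosen so that the last two terms have equal moments of orders $0,\dots,2l_0$. The polynomial $P$ is even, and by (18) it tends to zero uniformly on $[-1,1]$. So π is a symmetric probability density with variance one, and $\pi\ge\epsilon/(2R)$ on $[-R,R]$. Its fourth moment is at most $3+R^2\le3+\sqrt n$.

*The joint law.* Let $M=\lceil2/\eta\rceil$ and
$$\chi(x)=\big(-\Delta x\,\pi(x)+R^{-1}Q(x/R)\big)1_{\{|x|\le R\}},$$
where the polynomial $Q$ is chosen so that $\int x^t\chi=0$ for $0\le t\le M$. The moments prescribed for $Q$ are $\Delta R^{-t}\int_{-R}^Rx^{t+1}\pi$. This is zero for $t=0$ and at most $\Delta/R$ in absolute value otherwise. Hence $|Q|\le C\Delta/R=C\epsilon/\log^2n$ on $[-1,1]$. Since also $\Delta R\le1/\log^2n$, we have $|\chi|\le C\pi/\log^2n$.

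Put $\bar r=r1_{\{|r|\le\log n\}}$, and let $\mathcal L$ have the density
$$\varphi(r)\big(\pi(x)+\bar r\chi(x)\big).$$
This function is nonnegative, and its marginals are π and $\varphi$.

*Verification of (8).* Taylor's formula gives $\int|\varphi(r+y)-\varphi(r)(1-yr)|\,dr\le y^2$. The $L^1$ distance between the density of $\mathcal L$ and $\pi(x)\varphi(r+\Delta x)$ is therefore at most
$$\Delta^2+\Delta\,\mathbb E|r-\bar r|+\int|\chi(x)+\Delta x\pi(x)|\,dx.$$
The integral is at most $\Delta\int_{|x|>R}|x|\pi+C\Delta/R\le C\Delta/R$. Each of the three terms is thus at most $C\epsilon/\log^2n$.

*Verification of (7).* By Parseval's identity, $c_t^2\le(\int h_t\pi)^2+(\int h_t\chi)^2$. We use the bound $|h_t(x)|\le(1+|x|)^t$, which follows from $\sqrt{t!}\,h_t(x)=\mathbb E(x+\mathrm iG)^t$.

The first integral vanishes if $t$ is odd or $1\le t\le2l_0$. For $t=2l>2l_0$, its absolute value is at most $2^t(1+\epsilon R^t)$. By (18),
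$$n\Big(\int h_t\pi\Big)^2\le\big(Cn^{(a-\eta)/2}\big)^t.$$
The second integral vanishes for $t\le M$. For $t>M$, its absolute value is at most $(2R)^t$. Since $R^2\le n^{a/2-\eta}$ and $n\le n^{\eta t/2}$,
$$n\Big(\int h_t\chi\Big)^2\le\big(4n^{(a-\eta)/2}\big)^t.$$
Both lemmas apply.

**The case $b<a-1/2$.** Fix $0<\eta<a-b-1/2$. Put $\Delta=4n^B$, $\rho=\epsilon/\log n$ and $\tau=1/(n\Delta)$. Let $r\sim N(0,1)$ be independent of
$$\zeta\sim(1-\rho)N(0,\tau^2)+\rho N(0,\omega^2),$$
where $\omega^2\in[1,1/\rho]$ is chosen to make the variance one. Then $\mathbb E\zeta^4\le3+3/\rho$, so $\mathbb E\zeta^4/n\to0$. The distance in (8) is at most $\mathbb E(1\wedge\Delta|\zeta|)\le\rho+1/n$.

For $W\sim N(0,y)$ and even $t$, one has $|\mathbb Eh_t(W)|\le|y-1|^{t/2}$. Hence $c_t=0$ for $t=2$ and for odd $t$, while $c_t\le2\rho^{1-t/2}$ for even $t\ge4$. Since $n\rho^2\ge1$, for such $t$ we get
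$$nc_t^2\le4(n\rho^2)^{t/4}\rho^{-t}=4\big(n^{1/4}\rho^{-1/2}\big)^t\le4n^{(a-\eta)t/2}.$$
This is (7), and both lemmas apply again. □

### E.3. Proof of Proposition 2.3

Index the rows by the binary group of order $n$, and let $O$ be a subgroup of order $o$. Then $\|A^\top1_O\|_1=\sqrt n$. Take $\theta_*=\frac32\sqrt s\,1_O$.

Suppose that a minimizer has $\mathcal R(\hat\beta)=\|\hat\beta-\beta_*\|^2\le s/4$. Then $\|\hat\beta\|_1\ge s/2$ and $\|\hat\beta\|\le\frac32\sqrt s$. The entries of $Y/\sqrt n-A\hat\beta$ lie in $[\sqrt s,2\sqrt s]$ on $O$ and have magnitude at most $\sqrt s/2$ elsewhere. The residual $r=Y/\sqrt n-A\hat\beta-\hat\theta$ is this vector clipped at $\pm\lambda_o$. Hence $r_i\ge\|r\|_\infty/2>0$ on $O$.

The optimality conditions give $\|A^\top r\|_\infty\le\lambda_s$ and $\langle A\hat\beta,r\rangle=\lambda_s\|\hat\beta\|_1$. Therefore
$$\frac o2\|r\|_\infty\le\langle r,1_O\rangle\le\lambda_s\sqrt n,\qquad\frac{\lambda_ss}2\le\frac32\sqrt{sn}\,\|r\|_\infty .$$
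Together these imply $o\le6n/\sqrt s$, a contradiction. □
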